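# MONOTONE MEDIAN REGRESSION AND A FAIR COIN

Claude

*Autonomous unpublished manuscript*

Let independent observations be taken at points of $[0,1]$ from distributions whose median $m(t)$ is continuous and non-decreasing in $t$. Assume that the distribution functions stay uniformly away from $\frac12$ at each fixed distance from their medians, and that every interval receives a positive share of the observations. Cryer, Robertson, Wright and Casady (1972) proved that their monotone estimator then misses $m(t)$ by more than $\varepsilon$, at an interior observation point, with exponentially small probability.

We give a short, self-contained proof under the same hypotheses. It reads the observations in order, stops, and compares the record with that of a fair coin. It invokes no moment generating function, concentration inequality, maximal inequality or union bound over blocks. The same estimate gives weak consistency when the observation points are merely dense.

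*AMS subject classifications.* Primary 62G08; Secondary 60E15, 62G20.

*Key words and phrases.* Monotone regression, median, exponential consistency, stopping rule.

## 1. Introduction and summary

To each $t$ in $[0,1]$ let there correspond a distribution function $F_t$ with median $m(t)$, where $m$ is non-decreasing. Fix observation points $t_1,t_2,\ldots$ in $[0,1]$, with repetitions allowed, and let $Y_1,Y_2,\ldots$ be independent, $Y_i$ having distribution function $F_{t_i}$. The *block* $[r,s]$ consists of the $Y_i$ with $i\le n$ and $r\le t_i\le s$. Write $N_n[r,s]$ for its size and $M_n[r,s]$ for its median, which for even size is the midpoint of the two central values. At $t\in\{t_1,\ldots,t_n\}$ the estimator of Cryer, Robertson, Wright and Casady (1972) is

$$
\hat m_n(t)=\max_{r\le t}\ \min_{s\ge t}\ M_n[r,s]. \tag{1.1}
$$

Their main result, Theorem 2.3 of that paper, is Theorem 2.2 below. They fix one end of the block, pass from medians to Bernoulli variables, and then apply an exponential form of Kolmogorov's inequality and a bound on moment generating functions. For weak consistency they need a further lemma, due to Hanson, Pledger and Wright (1973).

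Robertson and Wright (1973, 1975) extended the theory to partial orders and to other location parameters, and Casady and Cryer (1976) treated percentiles. More recent rates and confidence bands, under different hypotheses, are in Mösching and Dümbgen (2020) and Chatterjee and Sen (2021). The usual method now, found for instance in the first of these two papers, is to apply an exponential inequality to each block and add over the blocks. With the inequality of Hoeffding (1963), this gives the simplest earlier route to the theorem that we know.

We keep the reduction of Cryer et al. to Bernoulli variables and replace everything after it by one observation. If the estimate is too high, then a biased coin has produced a long record with at least half heads. Every such record is exponentially less likely for that coin than for a fair one, and the fair coin's probabilities of the *first* such record add up to at most one.

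The ingredients of this observation are old. Comparing two likelihoods on a stopped record is the argument of Wald (1945) for the errors of a sequential test, and the final summation is Kraft's inequality. The estimate for a single record is familiar from the analysis of majority votes (Sipser (2006), Section 10.2). Related proofs of Chernoff's bound for a fixed sample size are in Morin, Mulzer and Reddad (2017) and Mulzer (2018, Section 3.4). Dümbgen and Lüthi (2022) use the same coupling through uniform variables for monotone quantile curves. The inequality in Lemma 2.1 is also known, as a consequence of the martingale inequality of Ville (1939); see Howard, Ramdas, McAuliffe and Sekhon (2020). What we contribute is the resulting direct proof of the regression theorem.

Section 2 contains that proof and derives the other consistency results of Cryer et al. from it. Section 3 compares it with the earlier arguments.

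## 2. Consistency

One fact about coin tossing is needed.

**LEMMA 2.1.** *Let $0<p<\frac12$, $q=1-p$ and $\alpha=2\sqrt{pq}$, so that $\alpha<1$. Consider a finite sequence of independent trials, each giving heads with probability at most $p$, and let $l\ge1$. The probability that, for some $j\ge l$, at least half of the first $j$ trials give heads is at most $\alpha^l$.*

PROOF. Represent heads at trial $i$ as $[U_i<p_i]$, with independent uniform variables $U_i$. Raising each $p_i$ to $p$ only enlarges the event in question, so we may take all $p_i=p$.

Stop at the first $j$ with the stated property. A record of outcomes at which we stop has length $j\ge l$ and $h\ge j/2$ heads. Since $p<q$, its probability is

$$
p^hq^{j-h}\le (pq)^{j/2}=\alpha^j\,2^{-j}\le\alpha^l\,2^{-j}.
$$

Now $2^{-j}$ is the probability that the same rule, applied to a fair coin, stops with this record. Distinct stopped records exclude one another, so these numbers add up to at most one. Summing over the records gives the result. ∎

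From here on we make the standing assumptions of Cryer et al. The non-decreasing function $m$ is continuous, and for every $\varepsilon>0$

$$
\sup_i F_{t_i}(m(t_i)-\varepsilon)<\tfrac12<\inf_i F_{t_i}(m(t_i)+\varepsilon). \tag{2.1}
$$

**THEOREM 2.2** (Cryer, Robertson, Wright and Casady). *Suppose also that*

$$
\liminf_{n\to\infty}\,n^{-1}N_n[a,b]>0\qquad\text{whenever }0<a<b<1. \tag{2.2}
$$

*Given an observation point $t=t_k$ in $(0,1)$ and $\varepsilon>0$, there is $\rho\in(0,1)$ such that*

$$
P[\,|\hat m_n(t)-m(t)|>\varepsilon\,]\le 2\rho^n\qquad\text{for all }n\ge k. \tag{2.3}
$$

PROOF. By continuity and (2.1), choose $0<u<t<v<1$ and $0<p<\frac12$ such that

$$
m(v)-m(t)\le\varepsilon/2,\qquad m(t)-m(u)\le\varepsilon/2, \tag{2.4}
$$

$$
P[Y_i>m(t_i)+\varepsilon/2]\le p,\qquad P[Y_i<m(t_i)-\varepsilon/2]\le p\qquad\text{for all }i. \tag{2.5}
$$

List the $Y_i$ with $i\le n$ and $t_i\le v$ in order of decreasing $t_i$, breaking ties by index. Call $Y_i$ a head if $Y_i>m(t)+\varepsilon$. This has probability at most $p$, because $m(t_i)\le m(v)\le m(t)+\varepsilon/2$.

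If $\hat m_n(t)>m(t)+\varepsilon$, then by (1.1) some block $[r,v]$ with $r\le t$ has median above $m(t)+\varepsilon$, so at least half of its members are heads. This block is an initial segment of the list, of length at least $N_n[t,v]$. By Lemma 2.1 the event has probability at most $\alpha^{N_n[t,v]}$.

If $\hat m_n(t)<m(t)-\varepsilon$, then by (1.1) some block $[u,s]$ with $s\ge t$ has median below $m(t)-\varepsilon$. The same argument applies when we list the observations rightwards from $u$ and call $Y_i$ a head if $Y_i<m(t)-\varepsilon$. Hence

$$
P[\,|\hat m_n(t)-m(t)|>\varepsilon\,]\le \alpha^{N_n[u,t]}+\alpha^{N_n[t,v]}. \tag{2.6}
$$

Both counts are positive for $n\ge k$. By (2.2) there is therefore a $\gamma>0$ such that both are at least $\gamma n$ for all $n\ge k$. Take $\rho=\alpha^\gamma$. ∎

Condition (2.2) entered only after (2.6). So Theorem 2.7 of Cryer et al. needs no separate argument.

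**COROLLARY 2.3.** *Under the standing assumptions, if the observation points are dense in $[0,1]$, then $\hat m_n(t)\to m(t)$ in probability at each observation point $t$ in $(0,1)$.*

PROOF. Both counts in (2.6) tend to infinity. ∎

Their Corollaries 2.4, 2.5 and 2.8 follow by their grid argument, which we include. By (1.1), $\hat m_n$ is non-decreasing on the observation points. Extend it to a non-decreasing function on $[0,1]$, for instance by steps or line segments.

**COROLLARY 2.4.** *Make the standing assumptions, let $0<a<b<1$ and $\varepsilon>0$, and put $D_n=\sup_{a\le t\le b}|\hat m_n(t)-m(t)|$.*

(i) *If the observation points are dense in $[0,1]$, then $P[D_n>\varepsilon]\to0$.*

(ii) *If (2.2) holds, then $P[D_n>\varepsilon]\le c\rho^n$ for some $c>0$ and $\rho\in(0,1)$. Moreover, with probability one, $\hat m_n\to m$ uniformly on every compact subinterval of $(0,1)$.*

PROOF. In both cases the observation points are dense. Choose observation points $0<x_0<\cdots<x_K<1$ with $x_0<a$, $x_K>b$ and $m(x_i)-m(x_{i-1})\le\varepsilon/2$ for each $i$. Once all of them occur among $t_1,\ldots,t_n$, the monotonicity of $m$ and $\hat m_n$ gives

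$$
D_n\le\max_{0\le i\le K}|\hat m_n(x_i)-m(x_i)|+\varepsilon/2 .
$$

Apply Corollary 2.3 or Theorem 2.2 at each $x_i$, with $\varepsilon/2$ in place of $\varepsilon$. In (ii), enlarge $c$ to cover the finitely many earlier $n$. The last assertion follows from the Borel–Cantelli lemma, applied for rational $a$, $b$ and $\varepsilon$. ∎

## 3. Comparisons among proofs

Each of the arguments compared here must control the event in Lemma 2.1. Put $p=\frac12-\delta$ and suppose there are at most $n$ trials. Table 1 shows what each argument uses and what it yields. The constant $c_1$ comes from the moment generating function bound of Cryer et al.

TABLE 1

| Argument | Steps used | Bound |
|---|---|---|
| Cryer et al. | Centering, exponential maximal inequality, moment generating function bound, choice of a parameter | $\exp\{-\delta^2l^2/(4c_1n)\}$ |
| Block by block | Hoeffding's inequality (Markov's inequality, moment generating function bound, choice of a parameter), union bound, geometric series | $e^{-2\delta^2l}/(1-e^{-2\delta^2})$ |
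| Martingale | Exponential supermartingale, choice of a parameter, Ville's inequality | $(1-4\delta^2)^{l/2}$ |
| Lemma 2.1 | Raising $p_i$ to $p$, comparing stopped records with a fair coin | $(1-4\delta^2)^{l/2}$ |

**Ingredients.** The first three arguments are short once their main inequality is quoted. The proof of Lemma 2.1 quotes nothing and has no parameter to optimize.

The block-by-block argument can itself be made elementary by using the display in Lemma 2.1 for each $j$ separately, in place of Hoeffding's inequality. One must then still add over overlapping events, which gives $\alpha^l/(1-\alpha)$. Against this pared-down version the saving is a single step: stopping makes the events disjoint, so the series and the factor $1/(1-\alpha)$ disappear.

**Precision.** Nothing is lost by the simplification, since $(1-4\delta^2)^{l/2}\le e^{-2\delta^2l}$. Indeed the base $\alpha$ in Lemma 2.1 cannot be lowered. If $l$ is even and all $p_i=p$, the probability of exactly $l/2$ heads in $l$ trials is

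$$
\binom{l}{l/2}(pq)^{l/2}\ge\frac{\alpha^l}{l+1}.
$$

The absence of a prefactor matters when $\varepsilon$ is small. Inequality (2.6) involves only the first $n$ observations, so it applies to the design $t_i=i/n$, $1\le i\le n$. Let $m$ be non-decreasing and Lipschitz with constant $L>0$. Let each $F_{t_i}$ have a density of at least $\kappa>0$ within $\varepsilon/2$ of its median, where $\kappa\varepsilon<1$. Finally, let $t$ be an observation point with $\varepsilon/(2L)<\min(t,1-t)$.

Then (2.4) and (2.5) hold with $u=t-\varepsilon/(2L)$, $v=t+\varepsilon/(2L)$ and $p=(1-\kappa\varepsilon)/2$. Both counts in (2.6) are at least $n\varepsilon/(2L)$, and $\alpha^2=1-\kappa^2\varepsilon^2$. Therefore

$$
P[\,|\hat m_n(t)-m(t)|>\varepsilon\,]\le2\exp\{-\kappa^2n\varepsilon^3/(4L)\}. \tag{3.1}
$$

This recovers the known pointwise rate $n^{-1/3}$ (see Wright (1984) and Mösching and Dümbgen (2020)) with explicit constants. When $\varepsilon$ is of order $n^{-1/3}$, the first bound in Table 1 tends to one and the second tends to infinity.
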